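# Full adaptation in a mixture density model with unknown mixing ratio: a monofractal dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the mixture $g=\theta h+(1-\theta)f$ with known $h$, an unknown ratio $\theta$ can be recovered when $f$ is smoother than $h$. This paper asks for which $h$ this can be done without knowing the Besov ball of $f$. We assume that $h$ is bounded, compactly supported and of positive, finite smoothness, and that the balls have sufficiently large radius and support. Let $\eta(1/r)$ be the critical Besov smoothness of $h$ in $L^r$. A single estimator is consistent on all balls with $s>\eta(1/r)$ if and only if $\eta$ is affine. If, in addition, the approximation errors of $h$ scale regularly, then in the affine case one wavelet procedure attains the minimax exponents for $\theta$ and for $f$ in $L^p$ on all these balls. We also determine, up to logarithmic factors and with no scaling assumption, all families of rates that can be attained simultaneously.

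**Keywords:** wavelet; mixture model; unknown mixing ratio; adaptation; scaling function

**Mathematics Subject Classification:** 42C40, 62G07, 62G20

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density

$$g(x)=\theta h(x)+(1-\theta)f(x),\qquad x\in\mathbb R^d,\tag{1.1}$$

where the density $h$ is known and the density $f$ is to be estimated. Models of this kind arise in contamination problems and in multiple testing.

For known $\theta$, Liang and Kou [17] and Kou and Liang [15] obtained wavelet rates over Besov spaces. Cao [5] then applied the method of Goldenshluger and Lepski [9] to build one estimator that adapts to both indices $s$ and $r$ of $B^s_{r,q}$. In these works $h$ is simply subtracted, and its regularity plays no role.

For unknown $\theta$, the model is not identifiable without a restriction; see Patra and Sen [20]. Bordes et al. [1] use symmetry, while Nguyen and Matias [19] and Chagny et al. [6] use the vanishing of $f$. Another possibility is to read the ratio from high frequencies at which one component dominates, as in Cai and Jin [3] and van Es et al. [22].

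In both numerical examples of [5], $h$ has jumps and $f$ is continuous, so $\theta$ is determined by $g$. However, to separate the components by their roughness one apparently has to know in what sense $f$ is smooth, and a fully adaptive estimator does not know this. We therefore ask:

*For which backgrounds $h$ does full adaptation survive when the mixing ratio is not given?*

The answer is expressed by the scaling function $\eta(1/r)=\sup\{s:h\in B^s_{r,\infty}\}$ of multifractal analysis [12]. We call $h$ *monofractal* if $\eta$ is affine on $[0,1]$. Informally, the dominant singularities of $h$ then have one exponent and lie on a set of one dimension. Under conditions (A1) and (A2) below, we prove the following.

- Up to logarithms, a family of rates for $\theta$ is attainable exactly when it satisfies an explicit inequality for every *pair* of balls. For $f$, the only further constraint is the rate with known $\theta$ (Theorem 5.1).
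- If $h$ scales regularly, the minimax exponent for $\theta$ is adaptively attainable on an open connected set of indices exactly when $\eta$ is affine on an associated interval (Theorem 5.2).
- Consistency on all balls with $s>\eta(1/r)$ is possible exactly when $h$ is monofractal. Otherwise two such balls, each identifiable on its own, produce the same mixture with different ratios (Theorem 5.3).
- If $h$ is monofractal with exact scaling, we find the adaptive rate for $\theta$, including its logarithm (Theorem 5.4).

Several ideas are borrowed. Minimax rates for linear functionals are governed by a modulus of continuity (Donoho and Liu [7]). Cai and Low [4] showed that adaptation is governed by a between-class modulus and can cost more than a logarithm; see also [14] for unions of convex sets. Our quantity $\Omega_n$ is an explicit modulus of this type. Intersecting confidence intervals goes back to [10,16], and sorting wavelet coefficients by size to Jaffard [13]. Gloter and Hoffmann [8] related estimation rates to the multifractal structure of an *unknown* signal. To our knowledge, the link between adaptation and the scaling function of a *known* component is new.

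Section 2 defines the spaces and the estimators, and Section 3 gives two oracle inequalities. Section 4 prepares the upper and lower bounds. The main theorems are in Section 5, followed by examples in Section 6 and conclusions in Section 7.

## 2. Function spaces and data-driven estimators

### 2.1. Wavelets and function spaces

Fix a tensor product Daubechies system that is $t$ regular for an integer $t\ge2$. Its wavelets have vanishing moments up to order $t$. Let $P_j$ be the projection onto the span of the scaling functions $\Phi_{jk}$. Write $\Psi_{j\mu}$ for the wavelets of level $j$, where $\mu$ lists type and position.

Throughout, $u=1/r\in[0,1]$ and $z=(u,s)\in\mathcal D:=[0,1]\times(0,t)$. The indices $q\in[1,\infty]$ and $p\in[1,\infty)$ are fixed. We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ for a two-sided bound. Statements about rates refer to large $n$. Put

$$c_{j\mu}(f):=2^{jd/2}\langle f,\Psi_{j\mu}\rangle,\qquad |c|_{j,u}:=\Big(2^{-jd}\sum_\mu|c_\mu|^r\Big)^{1/r},$$

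with the usual change for $r=\infty$.

**Lemma 2.1** ([11,18]). *The operators $P_j$ are uniformly bounded on $L^r$. Moreover, $\|\sum_\mu c_\mu2^{-jd/2}\Psi_{j\mu}\|_r\sim|c|_{j,u}$ and $|c_{j\cdot}(f)|_{j,u}\lesssim\|f\|_r$. For $z\in\mathcal D$ and any fixed $j_0\ge 0$,*

$$\|f\|_z:=\|(\langle f,\Phi_{j_0k}\rangle)_k\|_{l_r}+\big\|(2^{js}|c_{j\cdot}(f)|_{j,u})_{j\ge j_0}\big\|_{l_q}$$

*is an equivalent norm on $B^s_{r,q}(\mathbb R^d)$, and $\|f-P_jf\|_r\lesssim2^{-js}\|f\|_z$.*

As in [5], let $\mathcal F_z$ be the set of densities supported in $[-T,T]^d$ with $\|f\|_z\le M$ and $\|f\|_\infty\le M$. The *scaling function* of $h$ is

$$\eta(u):=\liminf_{j\to\infty}\frac{-\log_2\|h-P_jh\|_{1/u}}{j},\qquad u\in[0,1].\tag{2.1}$$

We say that $h$ *scales regularly* if the lower limit is a limit for every $u$. The following conditions are assumed everywhere.

**(A1)** The density $h$ is bounded, its support lies in $(-T,T)^d$, and $0<\eta(1)<t$.

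**(A2)** The ratio lies in a known interval $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+<1$. The radius $M$ is known and large enough, in the sense specified next.

Choose a closed cube $K\subset(-T,T)^d$ and a level $j_0$ such that every basis function of level at least $j_0$ whose support meets that of $h$ is supported in $K$. Choose a smooth density $f^\circ$, supported in $[-T,T]^d$ and positive on $K$, whose mean vector differs from that of $h$. We require $\|f^\circ\|_\infty\le M/2$ and $\sup_{z\in\mathcal D}\|f^\circ\|_z\le M/2$.

The function $\eta$ is nonnegative. It is concave by Hölder's inequality, and nondecreasing because the supports stay bounded. It is continuous, since the Besov embedding gives $\eta(0)\ge\eta(u)-du$. Concavity makes it positive on $(0,1]$. By Lemma 2.1, $\eta(u)$ is the critical smoothness of $h$ in $L^{1/u}$. We put

$$\mathcal D_h:=\{(u,s)\in\mathcal D:\ s>\eta(u)\}.$$

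The risks are

$$R_n(\widehat\theta,z):=\sup_{\theta\in\Theta,\,f\in\mathcal F_z}\big(E|\widehat\theta-\theta|^p\big)^{1/p},\qquad R_n(\widehat f,z):=\sup_{\theta\in\Theta,\,f\in\mathcal F_z}\big(E\|\widehat f-f\|_p^p\big)^{1/p}.$$

The exponent obtained in [5] for known $\theta$ is

$$\rho(z):=\begin{cases}\dfrac{s}{2s+d},& pu<1+2s/d,\\[2mm] \dfrac{s}{dpu},& pu\ge1+2s/d,\ s\le du,\\[2mm] \dfrac{s-du+d/p}{2(s-du)+d},& pu\ge1+2s/d,\ s>du.\end{cases}$$

Let $\delta_n(z):=(\ln n/n)^{\rho(z)}$, multiplied by $(\ln n)^{1/p}$ when $pu=1+2s/d$.

### 2.2. Data-driven estimators

For $j\ge j_0$ and $a\in2^{\mathbb Z}$, a *layer* $\nu$ of level $j$ and height $a$ is a nonempty set of the form $\{\mu:a/2<|c_{j\mu}(h)|\le a\}$. Its *volume* is $v:=2^{-jd}\#\nu$. Let $h_\nu$ be the corresponding part of the wavelet series of $h$, and define

$$b_\nu(z):=\frac{2^{-js}}{av^u},\qquad \sigma_\nu:=\Big(\frac{\ln n}{na^2v}\Big)^{1/2}.$$

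Then $a,v\lesssim1$, and Lemma 2.1 gives, for $k\le j$,

$$\frac{a^2v}4\le\|h_\nu\|_2^2\le a^2v,\qquad \|h_\nu\|_z\le \frac1{b_\nu(z)},\qquad \|h_\nu\|_{1/u}\sim av^u\lesssim\|h-P_kh\|_{1/u}.\tag{2.2}$$

Let $\mathcal N_n:=\{\nu:\sigma_\nu\le1\}$. Since $a^2v\lesssim av\lesssim2^{-j\eta(1)/2}$, every layer in $\mathcal N_n$ has $j\lesssim\ln n$ and $a\gtrsim n^{-1/2}$. Hence $\#\mathcal N_n\lesssim\ln^2n$.

Each layer provides a linear estimator

$$\widehat\theta_\nu:=\frac1n\sum_{i=1}^n\frac{h_\nu(X_i)}{\|h_\nu\|_2^2}.$$

Since $\langle h,h_\nu\rangle=\|h_\nu\|_2^2$, Hölder's inequality shows that for $f\in\mathcal F_z$,

$$|E\widehat\theta_\nu-\theta|\le\frac{|\langle f,h_\nu\rangle|}{\|h_\nu\|_2^2}\le\frac{M2^{-js}av^{1-u}}{a^2v/4}=4Mb_\nu(z).\tag{2.3}$$

The central quantity of the paper is the best accuracy that one layer can offer on two balls at once:

$$\Omega_n(z,z'):=\min\Big\{1,\ \inf_\nu\big[b_\nu(z)+b_\nu(z')+\sigma_\nu\big]\Big\}.\tag{2.4}$$

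Fix a set $\mathcal Z\subset\mathcal D$ and a *target* $\psi_n:\mathcal Z\to[1/n,\infty)$. Let $w_\nu(z)$ be the least power of two that is at least $4Mb_\nu(z)+\Lambda\sigma_\nu$, where $\Lambda$ is a large constant. Put

$$I(z):=\Theta\cap\bigcap_{\nu\in\mathcal N_n}\big[\widehat\theta_\nu-w_\nu(z),\ \widehat\theta_\nu+w_\nu(z)\big].$$

The vector $(w_\nu(z))_{\nu\in\mathcal N_n}$ takes finitely many values, which split $\mathcal Z$ into finitely many classes. In each class, fix a representative at which $\psi_n$ is at most twice its infimum over the class. Among the representatives with $I(z)\ne\emptyset$, let $\widehat z$ minimize $\psi_n$, and set

$$\widehat\theta_n:=\text{the midpoint of }I(\widehat z).\tag{2.5}$$

If all the intervals are empty, set $\widehat\theta_n=\theta_-$. This estimator does not use the true $z$.

Finally, any $\Theta$-valued estimator $\widehat\theta$ can be inserted into the procedure of [5]. Let $\widehat g_j$ be the linear wavelet estimator of $g$, so that $E\widehat g_j=P_jg$. For $0\le j\le d^{-1}\log_2(n/\ln n)$, put

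$$\widehat f_j:=\frac{\widehat g_j-\widehat\theta P_jh}{1-\widehat\theta},\qquad \tau_n(j):=\Lambda\Big(\frac{2^{jd}\ln n}{n}\Big)^{1/2}.$$

Let $\widehat j(x)$ minimize, over this range of levels,

$$\max_{j'}\big[|\widehat f_{j\wedge j'}(x)-\widehat f_{j'}(x)|-\tau_n(j\wedge j')-\tau_n(j')\big]_++2\tau_n(j).\tag{2.6}$$

We define $\widehat f_n(x)$ as $\widehat f_{\widehat j(x)}(x)$ truncated to $[0,M]$ for $x\in[-T,T]^d$, and as zero elsewhere.

## 3. Oracle inequalities

Let $\mathcal E_n$ be the event that $|\widehat\theta_\nu-E\widehat\theta_\nu|\le\Lambda\sigma_\nu$ for all $\nu\in\mathcal N_n$.

**Theorem 3.1.** *If $z\in\mathcal Z$ and $f\in\mathcal F_z$, then on $\mathcal E_n$ the estimator (2.5) satisfies*

$$|\widehat\theta_n-\theta|\lesssim\sup\{\Omega_n(z,z'):\ z'\in\mathcal Z,\ \psi_n(z')\le2\psi_n(z)\}.$$

*Proof.* By (2.3), $\theta\in I(z)$ on $\mathcal E_n$. The representative of $z$ has the same interval, so $\widehat z$ exists and $\psi_n(\widehat z)\le2\psi_n(z)$. For each $\nu\in\mathcal N_n$,

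$$|\widehat\theta_n-\theta|\le|\widehat\theta_n-\widehat\theta_\nu|+|\widehat\theta_\nu-\theta|\le w_\nu(\widehat z)+w_\nu(z)\lesssim b_\nu(z)+b_\nu(\widehat z)+\sigma_\nu.$$

The error is also at most $1$, and the remaining layers have $\sigma_\nu>1$. Thus the error is $\lesssim\Omega_n(z,\widehat z)$. □

For the density, denote

$$B_j^*(x):=\max_{j'\ge j}|P_{j'}f(x)-f(x)|,\qquad\mathfrak M(x):=\min_j\{B_j^*(x)+\tau_n(j)\},$$

$$\aleph_n(x):=\max_j\Big[\frac{|\widehat g_j(x)-P_jg(x)|}{1-\theta_+}-\tau_n(j)\Big]_+,$$

where all levels are in the range used in (2.6).

**Theorem 3.2.** *For every $\Theta$-valued $\widehat\theta$, every $f$ with $0\le f\le M$ and every $x\in[-T,T]^d$,*

$$|\widehat f_n(x)-f(x)|\lesssim\mathfrak M(x)+\aleph_n(x)+|\widehat\theta-\theta|.$$

**Remark 3.1.** *The inequality is pathwise, so $\widehat\theta$ may be computed from the same sample.*

*Proof.* The proof of [5, Theorem 3.1] is deterministic. It shows that if rule (2.6) is applied to real numbers $y_j$, then for all real $y$ and $m_j$,

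$$|y_{\widehat j}-y|\le5\min_j\Big\{\max_{j'\ge j}|m_{j'}-y|+\tau_n(j)\Big\}+5\max_j\big[|y_j-m_j|-\tau_n(j)\big]_+.$$

Take $y_j=\widehat f_j(x)$, $y=f(x)$ and $m_j=(P_jg(x)-\widehat\theta P_jh(x))/(1-\widehat\theta)$. The last maximum is at most $\aleph_n(x)$, and

$$(1-\widehat\theta)(m_j-y)=(1-\theta)(P_jf-f)(x)+(\theta-\widehat\theta)(P_jh-f)(x).$$

The functions $P_jh-f$ are uniformly bounded, and truncation does not increase the error. □

## 4. Two propositions

The first proposition turns the oracle inequalities into risk bounds.

**Proposition 4.1.** *If $\Lambda$ is large enough, depending only on $h,\Theta,M,p$ and the wavelets, then $P(\mathcal E_n^c)\lesssim n^{-p}$ uniformly over $\theta\in\Theta$ and densities $f\le M$. Moreover, for every $\Theta$-valued $\widehat\theta$ and every $z\in\mathcal D$,*

$$R_n(\widehat f_n,z)\lesssim R_n(\widehat\theta,z)+\delta_n(z).$$

*Proof.* The summands of $\widehat\theta_\nu$ have variance $\lesssim1/(a^2v)$ and are bounded by $C/(av)$. For $\nu\in\mathcal N_n$, we have $\ln n/(nav)=a\sigma_\nu^2\lesssim\sigma_\nu$. Bernstein's inequality therefore gives

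$$P(|\widehat\theta_\nu-E\widehat\theta_\nu|>\Lambda\sigma_\nu)\le2n^{-p-1}$$

for large $\Lambda$. A union bound proves the first claim.

The summands of $\widehat g_j(x)$ have size and variance $\lesssim2^{jd}\le n/\ln n$. The same argument gives $P(\aleph_n(x)>0)\lesssim n^{-p}$. Since $|\widehat f_n-f|\le M$, Theorem 3.2 reduces the second claim to

$$\int_{[-T,T]^d}\mathfrak M^p\lesssim\delta_n(z)^p.\tag{4.1}$$

We use the level-set argument of [5]. Put $\varepsilon=(\ln n/n)^{1/2}$ and $y_0=\varepsilon^{2s/(2s+d)}$. We always have $\mathfrak M\le y_1$ with $y_1\sim1$. If $s_1:=s-du>0$, then $B_j^*\lesssim2^{-js_1}$, and we may take $y_1\sim\varepsilon^{2s_1/(2s_1+d)}$. This settles the case $r=\infty$.

Let $r<\infty$ and $y_0\le y\le y_1$. The largest admissible $j$ with $\tau_n(j)\le y/2$ satisfies $2^{jd}\gtrsim(y/\varepsilon)^2$. Since $\|B_j^*\|_r\lesssim2^{-js}$,

$$|\{\mathfrak M>y\}|\le|\{B_j^*>y/2\}|\lesssim y^{-r}(\varepsilon/y)^{2sr/d}.$$

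Consequently,

$$\int_{[-T,T]^d}\mathfrak M^p\lesssim y_0^p+\varepsilon^{2sr/d}\int_{y_0}^{y_1}y^{p-1-r-2sr/d}\,dy.$$

If $p<r+2sr/d$, the lower endpoint dominates. If $p>r+2sr/d$, the upper endpoint dominates. In the case of equality, the integral is $O(\ln n)$. Substituting $y_0$ and $y_1$ gives (4.1). □

The second proposition converts a splitting of $h$ into two competing hypotheses.

**Proposition 4.2.** *There is $c_0>0$ with the following property. Let $h=P_{j_0}h+h_1+h_2+e$, where $h_1,h_2,e$ are obtained by dividing the wavelet terms of $h$ into three groups. Let $z,z'\in\mathcal D$ and $\Delta>0$ satisfy*

$$\Delta\big(1+\|h_1\|_z+\|h_2\|_{z'}+\|h_1\|_\infty+\|h_2\|_\infty\big)\le c_0.$$

*Then there are $(\theta_0,f_0)\in\Theta\times\mathcal F_z$ and $(\theta_1,f_1)\in\Theta\times\mathcal F_{z'}$, with mixtures $g_0$ and $g_1$, such that*

$$\theta_1-\theta_0=\Delta,\qquad\|f_1-f_0\|_p\gtrsim\Delta,\qquad\chi^2(g_0,g_1)\lesssim\Delta^2\|e\|_2^2.$$

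*The constants do not depend on $z,z'$ or the splitting.*

*Proof.* Put $\theta_0=\theta_-$, $\theta_1=\theta_-+\Delta$ and

$$f_0:=f^\circ+\frac{\Delta}{1-\theta_0}\big(P_{j_0}h+h_1-f^\circ\big),\qquad f_1:=f^\circ-\frac{\Delta}{1-\theta_1}h_2.$$

The functions $P_{j_0}h,h_1,h_2,e$ are supported in $K$, and the last three have vanishing moments of orders $0$ and $1$. Hence $f_0$ and $f_1$ integrate to one. Since $f^\circ$ is bounded below on $K$, (A2) shows that for small $c_0$ we have $f_0\in\mathcal F_z$, $f_1\in\mathcal F_{z'}$, and $f_0,f_1\gtrsim1$ on $K$.

Direct substitution gives $g_1-g_0=\Delta e$, which proves the $\chi^2$ bound. Finally,

$$\int x\,(f_0-f_1)(x)\,dx=\frac{\Delta}{1-\theta_0}\int x\,(h-f^\circ)(x)\,dx.$$

The integral on the right is a fixed nonzero vector. As the supports are bounded, $\|f_1-f_0\|_p\gtrsim\Delta$. □

## 5. Adaptive estimations

We first describe all simultaneously attainable rates. No scaling assumption is needed here.

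**Theorem 5.1.** *Assume (A1) and (A2).*

*(i) Let $\mathcal Z\subset\mathcal D$, and suppose that the target satisfies*

$$\psi_n(z)+\psi_n(z')\ge\Omega_n(z,z')\quad\text{for all }z,z'\in\mathcal Z.\tag{5.1}$$

*Then (2.5) and the associated density estimator satisfy, for every $z\in\mathcal Z$,*

$$R_n(\widehat\theta_n,z)\lesssim\psi_n(z),\qquad R_n(\widehat f_n,z)\lesssim\psi_n(z)+\delta_n(z).$$

*(ii) For arbitrary estimators, and uniformly in $z,z'\in\mathcal D$,*

$$R_n(\widehat\theta,z)+R_n(\widehat\theta,z')\gtrsim\frac{\Omega_n(z,z')}{\ln^2n},\qquad R_n(\widehat f,z)+R_n(\widehat f,z')\gtrsim\frac{\Omega_n(z,z')}{\ln^2n}.$$

*In addition, $R_n(\widehat f,z)\gtrsim n^{-\rho(z)}$ for each $z\in\mathcal D$, even if $\theta$ is known.*

**Remark 5.1.** *The risk of any estimator, multiplied by $C\ln^2n$, thus satisfies (5.1). Pairs of balls are the only obstruction to adaptation.*

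**Remark 5.2.** *If $u=u'$ and $s\le s'$, then $\Omega_n(z,z')\le\Omega_n(z,z)$. Hence, for every $h$, adaptation to $s$ with $r$ fixed costs at most logarithms. The failures below are caused by the unknown $r$.*

*Proof.* (i) By (5.1), the bound of Theorem 3.1 is $\lesssim3\psi_n(z)$. The event $\mathcal E_n^c$ adds $O(1/n)$ to the risk. Proposition 4.1 gives the bound for $\widehat f_n$.

(ii) Write $\Omega=\Omega_n(z,z')$. By (A1), there is $J\sim\ln n$ with

$$\|h-P_Jh\|_2^2\le\|h-P_Jh\|_\infty\|h-P_Jh\|_1\le1/n.$$

Place in $e$ all terms of level at least $J$ and all layers of height less than $1/n$. Their total squared $L^2$ norm is $O(1/n)$.

There remain $O(\ln^2n)$ layers. By (2.4), each satisfies at least one of

$$b_\nu(z)\ge\Omega/3,\qquad b_\nu(z')\ge\Omega/3,\qquad\sigma_\nu\ge\Omega/3.$$

Assign it to $h_1$, $h_2$ or $e$ according to the first inequality that holds. By (2.2) and orthogonality,

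$$\|h_1\|_z+\|h_2\|_{z'}\lesssim\frac{\ln^2n}{\Omega},\qquad\|e\|_2^2\lesssim\frac{\ln^3n}{n\Omega^2}.$$

Also $\|h_1\|_\infty+\|h_2\|_\infty\lesssim\ln n$, because each level contributes $O(1)$. Proposition 4.2 therefore applies with $\Delta=c\,\Omega/\ln^2n$ for small $c$, and it gives $n\chi^2(g_0,g_1)\le1$. Le Cam's two-point bound [21, Chapter 2] proves both inequalities.

For the last claim, fix $\theta$ and consider the densities $f^\circ+cn^{-1/2}\sum\pm\Psi_{j\mu}$, where the sum runs over $N$ wavelets with disjoint supports in $K$. Put $a=(2^{jd}/n)^{1/2}$ and $v=N2^{-jd}$. For small $c$, these densities lie in $\mathcal F_z$ provided $a\lesssim1$ and $2^{js}av^u\lesssim1$.

Changing one sign moves the mixture by $O(c^2/n)$ in $\chi^2$. Assouad's lemma [21] thus gives the lower bound $av^{1/p}$, up to a constant. In the three cases defining $\rho$, take respectively

$$2^j\sim n^{\frac1{2s+d}},\ v\sim1;\qquad2^{jd}\sim n,\ v\sim2^{-js/u};\qquad2^j\sim n^{\frac1{2(s-du)+d}},\ N=1.$$

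Each choice is admissible and gives $av^{1/p}\sim n^{-\rho(z)}$. □

We next express $\Omega_n$ through $\eta$. For $z\in\mathcal D_h$, the segment from $(1/2,0)$ to $z$ starts below the concave graph of $\eta$ and ends above it. It therefore crosses the graph exactly once. Define $\lambda=\lambda(z)\in(0,1)$, the *exit point* $u^*=u^*(z)\in(0,1)$ and the exponent $\gamma$ by

$$u^*=\frac{1-\lambda}2+\lambda u,\qquad\eta(u^*)=\lambda s,\qquad\gamma(z):=\frac{1-\lambda}2.\tag{5.2}$$

These are continuous functions of $z$. For an affine function $\ell\ge\eta$, put

$$\gamma_\ell(z):=\frac{(s-\ell(u))_+}{2(s-\ell(u))_++2\ell(1/2)}.$$

If $\ell(u^*)=\eta(u^*)$, then (5.2) gives $\gamma_\ell(z)=\gamma(z)$.

By a *tangent* we mean the tangent line of $\eta$ at a point of differentiability in $(0,1)$. Such points are dense, and as they approach $u^*$ their tangents have a supporting line at $u^*$ as a limit point. Hence

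$$\sup_{\ell\ \text{tangent}}\gamma_\ell(z)\ge\gamma(z)>0,\qquad z\in\mathcal D_h.\tag{5.3}$$

**Lemma 5.1.** *Let $\ell$ be a tangent. For $k$ in an infinite set of integers, there are layers $\nu_k$ of level $k+o(k)$ with*

$$av^u=2^{-k(\ell(u)+o(1))}\quad\text{uniformly in }u\in[0,1].\tag{5.4}$$

*If $h$ scales regularly, this holds for all large $k$, and there is $\epsilon_n\downarrow0$ such that*

$$\Omega_n(z,z')\le n^{-\min\{\gamma_\ell(z),\gamma_\ell(z')\}+\epsilon_n}\quad\text{for all }z,z'\in\mathcal D.\tag{5.5}$$

*Proof.* Let $u_0$ be the point of tangency. Let $k\to\infty$ along integers that realize the lower limit (2.1) at $u_0$; in the regular case these are all integers. Since $\eta(u_0)>0$, there is $k'>k$ with $k'=k+o(k)$ and

$$\|h-P_{k'}h\|_{1/u_0}\le\tfrac14\|h-P_kh\|_{1/u_0}.$$

The layers with level in $[k,k')$ and height below $2^{-kt}$ have total norm $O(k2^{-kt})$. This is negligible because $\eta(u_0)<t$. The other layers at these levels number $O(k^2)$, so one of them satisfies $av^{u_0}\ge2^{-k(\eta(u_0)+o(1))}$.

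For this layer, let $\ell_k(u):=-k^{-1}\log_2(av^u)$, an affine function of $u$. By (2.2), $\liminf_k\ell_k\ge\eta$ pointwise, and therefore $\ell_k(u_0)\to\eta(u_0)$. As $u_0$ is an interior point, the $\ell_k$ are bounded. Each limit point is a supporting line at $u_0$, and so equals $\ell$. This proves (5.4).

For (5.5), let $\gamma_0=\min\{\gamma_\ell(z),\gamma_\ell(z')\}$, which we may assume positive. Take

$$k=\Big\lfloor\frac{(1/2-\gamma_0)\log_2n}{\ell(1/2)}\Big\rfloor.$$

Since $\gamma_\ell$ is bounded away from $1/2$ on $\mathcal D$, we have $k\sim\ln n$ uniformly. Then (5.4) gives $\sigma_{\nu_k}=n^{-\gamma_0+o(1)}$. The inequality $\gamma_\ell(z)\ge\gamma_0$ means that $(s-\ell(u))(1/2-\gamma_0)\ge\gamma_0\ell(1/2)$. Hence

$$b_{\nu_k}(z)=2^{-k(s-\ell(u))}n^{o(1)}\le n^{-\gamma_0+o(1)},$$

and the same holds for $z'$. All the $o(1)$ terms are uniform in $z,z'$. □

**Theorem 5.2.** *Assume (A1) and (A2), and suppose that $h$ scales regularly.*

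*(i) For each $z\in\mathcal D_h$,*

$$\inf_{\widehat\theta}R_n(\widehat\theta,z)=n^{-\gamma(z)+o(1)},\qquad\inf_{\widehat f}R_n(\widehat f,z)=n^{-\min\{\gamma(z),\rho(z)\}+o(1)}.$$

*(ii) Let $\mathcal Z\subset\mathcal D_h$ be open in $\mathbb R^2$ and connected. There is one sequence of estimators with $R_n(\widehat\theta,z)\le n^{-\gamma(z)+o(1)}$ for every $z\in\mathcal Z$ if and only if $\eta$ is affine on the interval $u^*(\mathcal Z)$. If $\gamma\le\rho$ on $\mathcal Z$, the same criterion holds for estimating $f$.*

**Remark 5.3.** *If $\eta$ is strictly concave, then adaptation for $\theta$ costs a power of $n$ on every open set of indices, however small.*

*Proof.* (i) By (5.3) and (5.5), $\Omega_n(z,z)\le n^{-\gamma(z)+o(1)}$. Conversely, let $\nu\in\mathcal N_n$ and $\epsilon>0$. By (2.2) and (5.2), $av^{u^*}\le C_\epsilon2^{-j(\lambda s-\epsilon)}$. Hence

$$b_\nu(z)+\sigma_\nu\ge b_\nu(z)^\lambda\sigma_\nu^{1-\lambda}=\Big(\frac{\ln n}n\Big)^{\gamma(z)}\frac{2^{-j\lambda s}}{av^{u^*}}\ge C_\epsilon^{-1}n^{-\gamma(z)}2^{-j\epsilon}.$$

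Since $j\lesssim\ln n$, it follows that

$$\Omega_n(z,z)=n^{-\gamma(z)+o(1)}.\tag{5.6}$$

Now apply Theorem 5.1 with $\mathcal Z=\{z\}$.

(ii) The point with exit point $x$ and parameter $\lambda$ is

$$z(x,\lambda)=(1/2,0)+\lambda^{-1}\big(x-1/2,\ \eta(x)\big).$$

This map is continuous, so $u^*(\mathcal Z)$ is an open interval.

Suppose that $\eta=\ell$ on this interval, with $\ell$ affine. Then $\ell$ is a tangent and $\gamma_\ell=\gamma$ on $\mathcal Z$. By (5.5), the target $\psi_n(z)=n^{-\gamma(z)+\epsilon_n}$ satisfies (5.1), and Theorem 5.1(i) applies.

Otherwise, there is $z(x,\lambda)\in\mathcal Z$ such that $\eta$ is not affine in any neighborhood of $x$. For small $y>0$, the points $z_\pm=z(x\pm y,\lambda)$ and their midpoint $\bar z$ belong to $\mathcal Z$, and

$$\eta(x)>\tfrac12\big(\eta(x-y)+\eta(x+y)\big).$$

Thus $(1-\lambda)(1/2,0)+\lambda\bar z$ lies strictly below the graph of $\eta$. This gives $\lambda(\bar z)>\lambda$, that is, $\gamma(\bar z)<\gamma(z_-)=\gamma(z_+)$.

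The function $\ln b_\nu$ is affine in $z$, so $b_\nu(z_-)+b_\nu(z_+)\ge2b_\nu(\bar z)$. Therefore $\Omega_n(z_-,z_+)\ge\Omega_n(\bar z,\bar z)$. By Theorem 5.1(ii) and (5.6), every estimator of $\theta$ or of $f$ has

$$R_n(\cdot,z_-)+R_n(\cdot,z_+)\ge n^{-\gamma(\bar z)-o(1)},$$

which excludes adaptation. □

We can now answer the question of the introduction. An estimator is called *consistent on $\mathcal F_z$* if $R_n(\cdot,z)\to0$.

**Theorem 5.3.** *Assume (A1) and (A2). For each $z\in\mathcal D_h$ separately, $\theta$ and $f$ can be estimated consistently on $\mathcal F_z$. Moreover:*

*(i) If $\eta$ is affine, there is one pair of estimators that is consistent on $\mathcal F_z$ for every $z\in\mathcal D_h$. If $h$ also scales regularly, the pair can be chosen to attain both exponents of Theorem 5.2(i) for every $z\in\mathcal D_h$.*

*(ii) If $\eta$ is not affine, there are $z,z'\in\mathcal D_h$, $f_0\in\mathcal F_z$, $f_1\in\mathcal F_{z'}$ and $\theta_0,\theta_1\in\Theta$ such that $\theta_0\ne\theta_1$, $f_0\ne f_1$ and*

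$$\theta_0h+(1-\theta_0)f_0=\theta_1h+(1-\theta_1)f_1.$$

*Hence no estimator of $\theta$, and no estimator of $f$, is consistent on both balls.*

**Remark 5.4.** *If $s<\eta(u)$, Proposition 4.2 with $h_2=e=0$ shows that even the single ball $\mathcal F_z$ is not identifiable. Thus, apart from its boundary, $\mathcal D_h$ is the largest possible range.*

*Proof.* Let $\ell$ be a tangent and let $\nu_k$ be the layers of Lemma 5.1. Let $k=k(n)\to\infty$ so slowly that $\sigma_{\nu_k}\to0$. By (5.4), $b_{\nu_k}(z)\to0$ whenever $s>\ell(u)$. By (2.3) and Proposition 4.1, the projection of $\widehat\theta_{\nu_k}$ onto $\Theta$ and the associated $\widehat f_n$ are consistent on all these balls.

Together with (5.3), this proves the opening assertion. Taking $\ell=\eta$ proves the first part of (i). The second part follows from (5.5) and Theorem 5.1(i), with $\mathcal Z=\mathcal D_h$ and $\psi_n(z)=n^{-\gamma(z)+\epsilon_n}$.

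For (ii), choose $0<u<u'<1$ whose midpoint $\bar u$ satisfies $\eta(\bar u)>(\eta(u)+\eta(u'))/2$. Take $s$ and $s'$ slightly larger than $\eta(u)$ and $\eta(u')$, so that the line $L(x)=A+Bx$ through $z=(u,s)$ and $z'=(u',s')$ still satisfies $L(\bar u)<\eta(\bar u)$. The convex function $L-\eta$ is negative at $\bar u$ and positive at $u$. It is therefore positive at $0$, and so $A>0$.

Write $c_{j\mu}=c_{j\mu}(h)$ and $\bar r=1/\bar u$. Since $L(\bar u)<\eta(\bar u)$, there is $\epsilon>0$ with

$$2^{-jd}\sum_\mu|c_{j\mu}|^{\bar r}\lesssim2^{-j(A\bar r+B+\epsilon)}.$$

Let $h_1$ consist of the terms with $|c_{j\mu}|\le2^{-jA}$, let $h_2$ consist of the others, and let $e=0$. For $r=1/u>\bar r$,

$$2^{-jd}\sum_{|c_{j\mu}|\le2^{-jA}}|c_{j\mu}|^r\lesssim2^{-jA(r-\bar r)}2^{-j(A\bar r+B+\epsilon)}=2^{-j(sr+\epsilon)}.$$

For $r'=1/u'<\bar r$,

$$2^{-jd}\sum_{|c_{j\mu}|>2^{-jA}}|c_{j\mu}|^{r'}\lesssim2^{jA(\bar r-r')}2^{-j(A\bar r+B+\epsilon)}=2^{-j(s'r'+\epsilon)}.$$

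Thus $\|h_1\|_z$ and $\|h_2\|_{z'}$ are finite. The function $h_1$ is bounded because $A>0$, and hence so is $h_2=h-P_{j_0}h-h_1$. Proposition 4.2, with a small fixed $\Delta$, gives $g_0=g_1$. □

Under exact scaling, the factors $n^{o(1)}$ can be identified.

**Theorem 5.4.** *Assume (A1) and (A2), and suppose that for an affine function $\ell$,*

$$\|h-P_jh\|_r\sim2^{-j\ell(1/r)},\qquad r=1,2,\infty.\tag{5.7}$$

*Then $\eta=\ell$, and one pair of estimators satisfies, for every $z\in\mathcal D_h$,*

$$R_n(\widehat\theta_n,z)\lesssim\Big(\frac{\ln n}n\Big)^{\gamma(z)},\qquad R_n(\widehat f_n,z)\lesssim\Big(\frac{\ln n}n\Big)^{\gamma(z)}+\delta_n(z).$$

*Conversely, let $z\in\mathcal D_h$. If an estimator of $\theta$ or of $f$ has $R_n(\cdot,z')\le n^{-\gamma(z)-\epsilon}$ for some $z'\in\mathcal D$, some $\epsilon>0$ and all large $n$, then $R_n(\cdot,z)\gtrsim(\ln n/n)^{\gamma(z)}$.*

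*Proof.* The concave function $\eta$ agrees with $\ell$ at $0$, $1/2$ and $1$, so $\eta=\ell$. Write $\ell(u)=A+Bu$.

By (5.7) with $r=2$, there is a constant $C$ such that for each large $k$, some level $j\in[k,k+C]$ satisfies $2^{-jd}\sum_\mu c_{j\mu}^2\sim2^{-k(2A+B)}$. The cases $r=\infty$ and $r=1$ give

$$\max_\mu|c_{j\mu}|\lesssim2^{-kA},\qquad 2^{-jd}\sum_\mu|c_{j\mu}|\lesssim2^{-k(A+B)}.$$

For small fixed $c$, the coefficients below $c2^{-kA}$ therefore carry at most half of the sum of squares. The others form boundedly many layers, and one of these has $a\sim2^{-kA}$ and $v\sim2^{-kB}$.

Repeat the proof of (5.5) with these layers and with $n/\ln n$ in place of $n$. This yields

$$\Omega_n(z,z')\lesssim(\ln n/n)^{\min\{\gamma(z),\gamma(z')\}}$$

uniformly on $\mathcal D_h$. Theorem 5.1(i) gives the upper bounds.

For the converse we use the change of measure argument of [2,16]. Choose $j$ with

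$$2^{-j(s-\ell(u)+\ell(1/2))}\sim(\ln n/n)^{1/2},$$

and take $h_1=P_jh-P_{j_0}h$, $h_2=0$ and $e=h-P_jh$. Interpolation in (5.7) gives $\|h_1\|_z\lesssim2^{j(s-\ell(u))}$, and $\|h_1\|_\infty\lesssim1$. Hence Proposition 4.2 applies with

$$\Delta=c2^{-j(s-\ell(u))}\sim c(\ln n/n)^{\gamma(z)}.$$

The laws $\mathbb P_0,\mathbb P_1$ of the two samples satisfy $1+\chi^2(\mathbb P_0,\mathbb P_1)\le n^{Cc^2}$.

Let $G$ be the event that the distance from the estimator to the parameter of hypothesis $1$ is at least half the distance between the two parameters. Markov's inequality gives $\mathbb P_1(G)\lesssim n^{-\epsilon}$. By the Cauchy–Schwarz inequality,

$$\mathbb P_0(G)\le\big(n^{Cc^2}\mathbb P_1(G)\big)^{1/2}\to0$$

for small $c$. Outside $G$, the error under hypothesis $0$ is $\gtrsim\Delta$. □

## 6. Examples

**Example 6.1** (Jumps). Let $h$ be a positive Lipschitz density on a cube, extended by zero. Both backgrounds in [5, Section 6] have this form.

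The error $|h-P_jh|$ is $O(1)$ within distance $C2^{-j}$ of the boundary and $O(2^{-j})$ elsewhere. Since $P_jh$ has Lipschitz constant $O(2^j)$, the error is $\gtrsim1$ on a set of measure $\gtrsim2^{-j}$. Thus (5.7) holds with $\ell(u)=u$. Full adaptation is possible for $s>1/r$, with the dimension-free exponent

$$\gamma(z)=\frac{s-1/r}{2(s-1/r)+1}.$$

For $r=\infty$ we have $\gamma\ge\rho$, so the rate of [5] is retained without knowing $\theta$.

**Example 6.2** (Several kinds of singularities). Let $d=1$, $q=\infty$ and $t\ge2$. Let $\mathcal L$ be a finite set of lines $\ell(u)=A+Bu$ with distinct intercepts $A>0$, slopes $B\in[0,1]$ and $\ell(1)<t$.

For each line, let $W_\ell$ be a wavelet series that has, at each large level $j$, a number $\sim2^{j(1-B)}$ of coefficients $c_{j\mu}=2^{-jA}$ and no other nonzero coefficients. Place these series in disjoint intervals on which a smooth density $h^\circ$ is a positive constant. For small $\epsilon$, put $h=h^\circ+\epsilon\sum_\ell W_\ell$.

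This density scales regularly, with $\eta=\min_{\mathcal L}\ell$. Each large level of $W_\ell$ is a layer with $av^u\sim2^{-j\ell(u)}$, and all other layers have $b_\nu(z)\gtrsim1$. Optimizing over $j$ gives

$$\Omega_n(z,z')\sim\Big(\frac{\ln n}n\Big)^{\Gamma(z,z')},\qquad\Gamma(z,z')=\max_{\ell\in\mathcal L}\min\{\gamma_\ell(z),\gamma_\ell(z')\}.$$

Take $\ell_1=1/2$, a Weierstrass-type component, and $\ell_2=1/4+u$, a cusp-type component. Let also $\ell_3=3/8+u/2$. Table 1 lists the resulting exponents.

**Table 1.** Exponents for $\theta$ on $B^s_{\infty,\infty}$ and $B^{s'}_{1,\infty}$.

| $\mathcal L$ | $(s,s')$ | $\gamma(z)$ | $\gamma(z')$ | $\Gamma(z,z')$ |
|---|---|---|---|---|
| $\ell_1,\ell_2$ | $(3/4,\,3/2)$ | $1/5$ | $1/3$ | $1/6$ |
| $\ell_1,\ell_2$ | $(1/2,\,5/4)$ | $1/8$ | $3/10$ | $0$ |
| $\ell_1,\ell_2,\ell_3$ | $(1/2,\,5/4)$ | $1/8$ | $3/10$ | $1/12$ |

In the first row, Theorem 5.1 shows that there are exactly two maximal attainable pairs of exponents, $(1/5,1/6)$ and $(1/6,1/3)$. In the second row, $W_{\ell_1}$ can be hidden in one ball and $W_{\ell_2}$ in the other, so their union is not identifiable.

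In the third row, $\ell_3\ge\min\{\ell_1,\ell_2\}$. The new component changes neither $\eta$ nor any minimax exponent, yet it restores a polynomial rate on the union. Thus $\eta$ decides *whether* full adaptation is possible, but it does not determine the price when adaptation fails.

**Example 6.3** (A cascade). Let $d=1$, and let $m$ be the binomial measure on $[0,1]$ with positive weights $m_0\ne m_1$. Add to $h^\circ$, as above, a small multiple of the series whose coefficients $c_{jk}$ at large levels are the masses $m([k2^{-j},(k+1)2^{-j}))$. Then $h$ scales regularly, and for $u>0$,

$$\eta(u)=u-u\log_2\big(m_0^{1/u}+m_1^{1/u}\big).$$

This function is strictly concave. By Theorem 5.2, no open set of indices admits adaptive estimation of $\theta$ with the minimax exponents.

## 7. Conclusions and future research

With known $\theta$, the regularity of a bounded background has no effect on the adaptive rates in model (1.1). With unknown $\theta$ it is decisive. Under (A1) and (A2), simultaneous consistency on all balls above the scaling function holds exactly for monofractal backgrounds. Under regular scaling, the same condition characterizes full adaptation with the minimax exponents. For the other backgrounds, inequality (5.1) describes the available compromises.

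Some points remain open. The two halves of Theorem 5.1 differ by logarithmic factors, and Theorem 5.4 closes this gap for $\theta$ only under (5.7). Theorems 5.2–5.4 leave out the boundary $s=\eta(1/r)$, where the index $q$ should matter. The estimators also use the radius $M$, and it would be useful to remove this dependence.
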